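# THE SHARP UNIFORM RATE OF LINEAR FINITE ELEMENTS IN ARBITRARY CONVEX DOMAINS. AN APPLICATION TO STATE CONSTRAINED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements on inscribed triangulations of a bounded convex domain in two or three dimensions, with no further assumption on its boundary. The equation is elliptic, with symmetric Lipschitz coefficients and homogeneous Dirichlet conditions. On shape regular meshes the errors in $H^1$ and $L^2$ keep the orders $h$ and $h^2$. On quasi-uniform meshes, with data in $L^p$ and $p>N$, the uniform error is $O(h/|\log h|)$. This rate is sharp: there is one convex domain, with one bounded right hand side, for which no piecewise linear function on any such mesh does better. The boundary does not spoil the interior rate. We apply this to the optimal values of a state constrained problem with undiscretized controls.

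## 1. Introduction

This paper determines how fast the finite element method converges when the only thing known about the domain is that it is convex. The question comes from the work of E. Casas and M. Mateos [3] on state constrained control problems. They pose the Dirichlet problem in a convex set $\Omega$ and replace $\Omega$ by a polytope $\Omega_h$ whose boundary vertices lie on $\partial\Omega$. To control the skin $\Omega\setminus\Omega_h$ they quote from P.A. Raviart and J.M. Thomas [17] the inequality

$$\|y\|_{H^1(\Omega\setminus\Omega_h)}\le Ch\|y\|_{H^2(\Omega)}.$$

The usual proof of this inequality needs a skin of width $O(h^2)$. In a general convex domain the width can be of order $h$, and corners can be dense in the boundary, so that no mesh resolves them all. The same argument then gives only $h^{1/2}$. In fact the inequality is false for general $y\in H^2(\Omega)$.

We first prove that it is true, in every convex domain, when $y$ vanishes on the boundary. The classical $H^1$ and $L^2$ rates follow on shape regular meshes. The uniform norm behaves differently. For $\Omega\subset\mathbb R^N$, $N=2$ or $3$, symmetric Lipschitz coefficients, quasi-uniform meshes and a right hand side $F\in L^p(\Omega)$ with $p>N$, we prove

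$$\|y-y_h\|_{L^\infty(\Omega)}\le C\,\frac{h}{|\log h|}\,\|F\|_{L^p(\Omega)} .$$

We also construct a convex domain in which the reverse inequality holds for the Laplacian, for every small $h$ and every such mesh. The estimate of [3] in the $H^2$ regular case has order $h^{2-N/2}$.

The rate has a simple explanation. A plane corner with small exterior angle $\theta$ produces an error of size about $\theta h^{1+\theta/\pi}$, which is largest when $\theta$ is of order $1/|\log h|$. Every fixed polygon therefore has a better rate, but a single convex domain can contain a worst corner for each $h$. The main work is to show that no convex boundary is worse than this.

We do not treat Neumann conditions, higher order elements, or error estimates for the controls.

Section 2 contains the error estimates for the state equation, their sharpness, and their extension to semilinear equations. Section 3 applies them to the control problem.

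## 2. Error estimates in convex domains

Polygonal approximation of smooth domains is classical; see J.H. Bramble, T. Dupont and V. Thomée [2]. Piecewise smooth domains are studied by D. Boffi and L. Gastaldi [1]. For rougher boundaries, G. Savaré and G. Schimperna [18] and, in the convex case, R. Su [22] bound the effect of changing the domain in terms of the distance between the boundaries. Here that distance is only $O(h)$.

Maximum norm estimates are known in smooth domains [20], polygons [16, 19], convex polytopes [6, 11, 13] and curvilinear polyhedra [14]. They use regularity that comes from the smoothness of the boundary or from its finitely many angles. In a general convex domain the solution is Lipschitz for bounded data, and even differentiable at the boundary [15], but it need not belong to $W^{2,p}$ for any $p>2$ [7]. To our knowledge, Theorems 1 to 4 below have not been proved in this generality.

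Throughout, $\Omega\subset\mathbb R^N$ is open, bounded and convex, $N\in\{2,3\}$, $n=N-1$, $\Gamma=\partial\Omega$ and $d(x)=\operatorname{dist}(x,\Gamma)$. We set

$$Ay=-\operatorname{div}(\mathbf a\nabla y),\qquad a(y,v)=\int_\Omega \mathbf a\nabla y\cdot\nabla v\,dx,$$

where the matrix $\mathbf a$ is symmetric, Lipschitz and uniformly positive definite in $\bar\Omega$. By $A^{-1}F$ we mean the solution in $H^1_0(\Omega)$.

Besides standard elliptic estimates [8] and interpolation estimates [4], we use two facts. For $F\in L^2(\Omega)$,

$$\|A^{-1}F\|_{H^2(\Omega)}\le C\|F\|_{L^2(\Omega)},\tag{1}$$

$$|\nabla A^{-1}F(x)|\le C\,I|F|(x)\quad\text{a.e.},\qquad IF(x):=\int_\Omega|x-\xi|^{1-N}F(\xi)\,d\xi .\tag{2}$$

For (1) see [9, Theorem 3.2.1.2]. For $N=3$, (2) follows from the bound $|\nabla_x\mathcal G(x,\xi)|\le C|x-\xi|^{1-N}$ for the Green function. M. Grüter and K.-O. Widman [10, Theorem 3.3] prove this bound for $N\ge3$, Dini continuous coefficients and bounded domains with an exterior sphere condition.

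For $N=2$, put $v=A^{-1}F$ and apply the three-dimensional case to $v(x)\cos t$ in $\Omega\times(-\pi/2,\pi/2)$, with the operator $A-\partial_t^2$. This gives $|\nabla v|\le CI(|F|+|v|)$. Moreover $I|v|\le C\|v\|_{L^3}\le C\|F\|_{L^1}\le CI|F|$, where the middle inequality is dual to the boundedness of $A^{-1}:L^{3/2}\to L^\infty$.

Let $\mathcal T_h$ be a conforming triangulation by closed simplices contained in $\bar\Omega$, of maximal diameter $h$. Let $\Omega_h$ be the interior of their union, $\Gamma_h=\partial\Omega_h$ and $S_h=\Omega\setminus\Omega_h$. We consider three hypotheses.

- **(T1)** The vertices on $\Gamma_h$ belong to $\Gamma$, and $\Omega_h$ contains a point with $d>h$.
- **(T2)** The triangulations are shape regular.
- **(T3)** Every element contains a ball of radius $\tau_0h$, with $\tau_0>0$ fixed. This implies (T2).

The second condition in (T1) only excludes meshes lying entirely next to $\Gamma$. Since $\Omega\cap\{d>h\}$ is convex and does not meet $\Gamma_h$, (T1) gives

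$$S_h\subset\{d\le h\}.\tag{3}$$

We do not assume that $\Omega_h$ is convex or that corners of $\Gamma$ are vertices.

Meshes satisfying (T1) and (T3) exist for every $\Omega$. Start from a standard inscribed mesh of a ball $B\Subset\Omega$. Prolong the rays from the center through its boundary vertices up to $\Gamma$, and divide each prolongation into the same number, of order $1/h$, of equal parts. Then split the resulting prisms into simplices using a global ordering of the rays. The radial function of $\Omega$ is Lipschitz, so these simplices have diameter $O(h)$ and volume of order $h^N$.

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions that vanish on $\Gamma_h$, extended by zero. For $v\in C(\bar\Omega)$ vanishing on $\Gamma$, let $\Pi_hv\in V_h$ be the Lagrange interpolant. The Ritz projection $R_hv\in V_h$ is defined by $a(v-R_hv,v_h)=0$ for all $v_h\in V_h$.

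There are $r_0>0$ and $L_0\ge1$ with the following property. Each $z\in\Gamma$ is the origin of orthonormal coordinates $x=(x',x_N)$ in which

$$\Omega\cap B_{r_0}=\{x_N>\phi(x')\}\cap B_{r_0},$$

where $\phi:\mathbb R^n\to\mathbb R$ is convex, $L_0$-Lipschitz and $\phi(0)=0$. We call this a chart at $z$. Balls without a specified center are centered at $z$, and $B'_r$ denotes a ball of $\mathbb R^n$. Near $z$ we have $d(x)\le x_N-\phi(x')\le2L_0d(x)$ in $\Omega$. We measure how much the boundary turns by

$$\theta(r)=\operatorname{diam}\bigcup_{|x'|\le r}\partial\phi(x')\le2L_0 .$$

Constants $C,c>0$ may depend on $\Omega$, $\mathbf a$, the exponents involved and the mesh constants, but not on $h$ or $z$. A radius is *small* if it is below such a constant, and $h$ is always small.

Finally, put $\omega(r)=1/\log(2+1/r)$. This function is increasing and bounded, and for every $\varepsilon>0$

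$$\omega(r)\le C_\varepsilon(r/s)^\varepsilon\omega(s),\qquad 0<s\le r.\tag{4}$$

### 2.1. Estimates in $H^1$ and $L^2$

In a chart define

$$\beta(x',\zeta)=\big(\nabla\phi(x'+\zeta)-\nabla\phi(x')\big)\cdot\zeta,\qquad t_h(x')=\frac{2^n}{|B'_{2h}|}\int_{B'_{2h}}\beta(x',\zeta)\,d\zeta .$$

By convexity, $0\le\beta\le2L_0|\zeta|$. The function $t_h$ bounds the thickness of the skin for every mesh.

**Lemma 1.** *Assume (T1), and let $r\ge h$ be small. Almost every $x\in S_h\cap B_r$ satisfies*

$$0<x_N-\phi(x')\le t_h(x')\le Ch\,\theta(r+2h).\tag{5}$$

*Moreover $|S_h\cap B_r|\le Ch^2r^{N-2}\theta(r+2h)$. In particular $|S_h|\le Ch^2$.*

*Proof.* Let $\phi$ be differentiable at $x'$. By (3), the point $x+3L_0he_N$ belongs to $\Omega_h$. Hence the vertical segment joining it to $x$ contains a point $\bar x\in\Gamma_h$. Write $\bar x=\sum\lambda_iv_i$ as a convex combination of the vertices of a boundary facet. Then $v_i\in\Gamma$, $|v_i'-x'|\le h$ and $\sum\lambda_iv_i'=x'$.

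The function $\psi(\zeta)=\phi(x'+\zeta)-\phi(x')-\nabla\phi(x')\cdot\zeta$ is convex, and $0\le\psi(\zeta)\le\beta(x',\zeta)$. Its value at a point of $\bar B'_h$ is at most its mean over the ball of radius $h$ about that point, hence at most $t_h(x')$. Therefore

$$x_N-\phi(x')\le\bar x_N-\phi(x')=\sum\lambda_i\psi(v_i'-x')\le t_h(x').$$

The last inequality in (5) follows from the definition of $\theta$.

Take $\xi_0\in\partial\phi(0)$. Then $\int_{B'_r}\beta(x',\zeta)\,dx'$ is the difference of the integrals of $(\nabla\phi-\xi_0)\cdot\zeta$ over $\zeta+B_r'$ and $B'_r$. The symmetric difference of these balls has measure at most $C|\zeta|r^{N-2}$. Hence $\int_{B_r'}t_h\le Ch^2r^{N-2}\theta(r+2h)$. A finite covering of $\Gamma$ gives the bound for $|S_h|$. □

The next proof is a finite difference substitute for the classical identity behind (1), in which the curvature of $\Gamma$, weighted by the squared normal derivative, is controlled by the $H^2$ norm [9, Section 3.1].

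**Theorem 1.** *Under (T1), every $v\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfies*

$$\|v\|_{L^2(S_h)}+h\|\nabla v\|_{L^2(S_h)}\le Ch^2\|v\|_{H^2(\Omega)}.$$

*Proof.* By a partition of unity we may assume that $v$ is supported in a small ball of a chart. Extend it by zero to the epigraph of $\phi$. Let $q$ and $P$ be the traces of $\partial_Nv$ and $-\nabla_{x'}v$ on the graph, regarded as functions of $x'$. With $[q]^2=\int|\xi||\hat q|^2d\xi$, the trace theorem gives $[q]+[P]\le C\|v\|_{H^2}$.

Differentiating $v(x',\phi(x'))=0$ gives $P=q\nabla\phi$ almost everywhere. This is justified by approximating $v$ in $H^2$ by smooth functions. For fixed $\zeta$ it follows that

$$\begin{aligned}\int q(x')q(x'+\zeta)\beta(x',\zeta)\,dx'&=\zeta\cdot\int\big(q(x')P(x'+\zeta)-q(x'+\zeta)P(x')\big)dx'\\&=\zeta\cdot\int q(x')\big(P(x'+\zeta)-P(x'-\zeta)\big)dx'\le2|\zeta|^2[q][P],\end{aligned}$$

by Plancherel's theorem. The same theorem gives $\|q(\cdot+\zeta)-q\|_{L^2}^2\le2|\zeta|[q]^2$. Now use

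$$q(x')^2\le2q(x')q(x'+\zeta)+\big(q(x'+\zeta)-q(x')\big)^2$$

and $0\le\beta\le2L_0|\zeta|$ to obtain

$$\int q^2\beta(\cdot,\zeta)\,dx'\le4|\zeta|^2\big([q][P]+L_0[q]^2\big).$$

Averaging in $\zeta$ and using $|P|\le L_0|q|$, we get

$$\int t_h\,(q^2+|P|^2)\,dx'\le Ch^2\|v\|^2_{H^2}.\tag{6}$$

On the vertical segment of length $t=t_h(x')\le Ch$ that starts on the graph,

$$\int_0^t|\nabla v|^2\le2t(q^2+|P|^2)+2t^2\int_0^t|D^2v|^2,\qquad\int_0^tv^2\le t^2\int_0^t|\nabla v|^2 .$$

Integrate in $x'$ and use (5) and (6). □

**Remark 1.** The boundary condition cannot be dropped. In the unit square, $v=x_1\log\log(10/|x|)$ belongs to $H^2$. If the mesh cuts off at the origin a triangle with sides of order $h$, then $h^{-1}\|\nabla v\|_{L^2(S_h)}\to\infty$.

**Corollary 1.** *Assume (T1) and (T2). For $v\in H^2(\Omega)\cap H^1_0(\Omega)$, both $w=v-\Pi_hv$ and $w=v-R_hv$ satisfy*

$$\|w\|_{L^2(\Omega)}+h\|\nabla w\|_{L^2(\Omega)}\le Ch^2\|Av\|_{L^2(\Omega)}.\tag{7}$$

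*If (T3) holds, then also $\|R_hv\|_{L^\infty(\Omega)}\le C\|Av\|_{L^2(\Omega)}$.*

*Proof.* For $\Pi_h$, combine (1), Theorem 1 and the interpolation estimates on the elements. Céa's lemma and the Aubin–Nitsche argument then give (7) for $R_h$. Under (T3), the inverse inequality yields $\|R_hv-\Pi_hv\|_{L^\infty}\le Ch^{2-N/2}\|Av\|_{L^2}$, and $\|\Pi_hv\|_{L^\infty}\le\|v\|_{L^\infty}\le C\|Av\|_{L^2}$. □

### 2.2. The solution near the boundary

In this subsection and the next one,

$$N<p<\infty,\qquad\gamma=1-N/p,\qquad\|F\|_{L^p(\Omega)}\le1,\qquad y=A^{-1}F.$$

By (2) and Hölder's inequality, $\|\nabla y\|_{L^\infty(\Omega)}\le C$. More precisely,

$$\|\nabla A^{-1}F\|_{L^\infty(\Omega)}\le CR^\gamma\quad\text{if $F$ is supported in a ball of radius }R.\tag{8}$$

In a chart we write $G(r)=\|\nabla y\|_{L^\infty(\Omega\cap B_r)}$.

**Lemma 2.** *For small $r$ we have $G(r)\le C\big(r^{-1}\|y\|_{L^\infty(\Omega\cap B_{4r})}+r^\gamma\big)$.*

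*Proof.* Put $M=r^{-1}\|y\|_{L^\infty(\Omega\cap B_{4r})}$. Caccioppoli's inequality gives

$$\int_{\Omega\cap B_{3r}}|\nabla y|^2\le Cr^N(M^2+r^\gamma M).$$

Let $\eta$ be a standard cutoff, equal to one in $B_{2r}$ and supported in $B_{3r}$. Apply (2) to $A(\eta y)=\eta F-2\mathbf a\nabla\eta\cdot\nabla y+yA\eta$. The last two terms vanish in $B_{2r}$, so

$$G(r)\le Cr^\gamma+Cr^{1-N}\int_{\Omega\cap B_{3r}}\big(r^{-1}|\nabla y|+r^{-2}|y|\big)\le C(M+r^\gamma).\qquad□$$

The logarithm comes from the following lemma. It says that the gradient is small wherever the boundary turns.

**Lemma 3.** *There is $c_0>0$ such that, in every chart and for every small $r$,*

$$G(r)\le Cr^{c_0\theta(r)},\qquad\text{and hence}\qquad\theta(r)G(r)\le C\omega(r).\tag{9}$$

*Proof.* The second inequality follows from the first because $\theta r^{c_0\theta}\le1/(c_0|\log r|)$. To prove the first we may assume $\theta=\theta(r)>0$.

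*Step 1: a wedge containing $\Omega$.* Choose $x_1',x_2'\in\bar B'_r$ and $\xi_i\in\partial\phi(x_i')$ with $|\xi_1-\xi_2|=\theta$. Let $p_i(x')=\phi(x_i')+\xi_i\cdot(x'-x_i')$. The function $p_1-p_2$ is nonnegative at $x_1'$ and nonpositive at $x_2'$, so it vanishes at some $\bar x'$ between them. Put

$$\bar z=(\bar x',p_1(\bar x')),\qquad s=|x-\bar z|,\qquad X=\frac{p_1-p_2}{\theta},\qquad Y=x_N-\frac{p_1+p_2}2 .$$

Then $|\bar z|\le4L_0r$, and the affine functions $X$ and $Y$ vanish at $\bar z$. Since $\phi\ge\max(p_1,p_2)$, we have $Y\ge d+\theta|X|/2$ in $\Omega$ near the origin.

*Step 2: a barrier.* Set

$$\rho=(X^2+Y^2)^{1/2},\qquad\epsilon=\frac{\theta}{4+2\theta},\qquad b=Y-\epsilon\rho .$$

In $\Omega$ near the origin, $\epsilon\rho\le(2\epsilon/\theta+\epsilon)Y=Y/2$. Hence

$$d/2\le b\le Cs,\qquad\partial_Nb\ge1/2,\qquad|\nabla b|\le C.$$

Moreover $D^2b=-\epsilon\rho^{-3}W\otimes W$ with $W=Y\nabla X-X\nabla Y$. We have $\nabla X=(e,0)$ with $|e|=1$, and $\nabla Y=(-\bar\xi,1)$ with $|\bar\xi|\le L_0$. Therefore $|W|\ge c\rho$, and $-\mathbf a:D^2b\ge c\theta/\rho\ge c\theta/s$.

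Let $\Psi=b-kb^2$. Where $kb\le1/4$ we have $\frac34b\le\Psi\le b$, $|\nabla\Psi|\le C$ and

$$A\Psi\ge c\theta/s+ck-C,$$

with constants independent of $k$. Fix $k$ so that $ck\ge C$. Then fix a small $R_0$ such that $kb\le1/4$ in $\Omega\cap\{s\le R_0\}$. In this set, for $0<\mu\le1$,

$$A(s^\mu\Psi)=s^\mu A\Psi-2\mathbf a\nabla s^\mu\cdot\nabla\Psi+\Psi As^\mu\ge(c\theta-C\mu)s^{\mu-1}.$$

Take $\mu=c_0\theta$, with $c_0$ so small that the right hand side is nonnegative and $\mu\le\gamma/2$.

*Step 3: comparison.* Let $R_j=2^{-j}R_0$, and let $x\in\Omega$ satisfy $R_{J+1}\le s(x)<R_J$ for some $J\ge0$. Write $F=F_0+\dots+F_{J+1}$ by restricting $F$ to the sets

$$\{s\ge R_0\},\qquad\{R_j\le s<R_{j-1}\}\quad(1\le j\le J),\qquad\{s<R_J\}.$$

By (8), $y_j=A^{-1}F_j$ satisfies $|y_j|\le CR_j^\gamma d$ in $\Omega$.

For $j\le J$ we have $Ay_j=0$ in $\Omega\cap\{s<R_j\}$, and $|y_j|\le CR_j^{\gamma-\mu}s^\mu\Psi$ on the boundary of this set. The maximum principle gives $|y_j(x)|\le CR_j^{\gamma/2}s(x)^{1+\mu}$. Also $|y_{J+1}(x)|\le Cs(x)^{1+\gamma}$. Summing, we obtain $|y(x)|\le Cs(x)^{1+\mu}$. Thus $|y|\le Cr^{1+\mu}$ in $\Omega\cap B_{4r}$, and Lemma 2 completes the proof. □

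Both $\theta$ and $G$ are nondecreasing. By (4), we can therefore use (9) with the two radii replaced by different fixed multiples of $r$.

**Theorem 2.** *For every $z\in\Gamma$ and $r>0$ there is an affine function $\ell$ with $|\nabla\ell|\le C$ such that*

$$r^{-1}\|y-\ell\|_{L^\infty(\Omega\cap B_r(z))}+r^{-N/2}\|\nabla(y-\ell)\|_{L^2(\Omega\cap B_r(z))}\le C\omega(r).\tag{10}$$

*Moreover, for every $x\in\Omega$,*

$$\|D^2y\|_{L^p(B_{d(x)/2}(x))}\le Cd(x)^{-\gamma}\omega(d(x)).\tag{11}$$

*Proof.* If $r$ is not small, take $\ell=0$. Otherwise we flatten the boundary and use the dyadic comparison method of X.-J. Wang [23].

Let $\Phi(x)=(x',x_N+\phi(x'))$ and $w=y\circ\Phi$. In a small half ball $B^+_{r_*}$, the function $w$ vanishes on the flat part of the boundary and solves

$$-\operatorname{div}(\tilde{\mathbf a}\nabla w)=F\circ\Phi,\qquad\tilde{\mathbf a}=D\Phi^{-1}(\mathbf a\circ\Phi)D\Phi^{-T},$$

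where $D\Phi^{-1}$ is the inverse matrix of $D\Phi$. Let $\mathbf a_0$ be the constant matrix obtained by replacing $\mathbf a\circ\Phi$ by $\mathbf a(0)$ and $\nabla\phi$ by some $\xi_0\in\partial\phi(0)$. Then

$$-\operatorname{div}(\mathbf a_0\nabla w)=F\circ\Phi+\operatorname{div}\mathbf g,\qquad\mathbf g=(\tilde{\mathbf a}-\mathbf a_0)\nabla w .$$

By Lemma 3, $\|\mathbf g\|_{L^\infty(B_t^+)}\le C(\theta(t)+t)G(2L_0t)\le C\omega(t)$ for $t\le r_*$.

Let $t_j=2^{-j}r_*$. Let $w_j$ solve $\operatorname{div}(\mathbf a_0\nabla w_j)=0$ in $B^+_{t_j}$ with the boundary values of $w$. The energy estimate and the $L^\infty$ estimate [8, Theorem 8.16], after scaling, give

$$t_j^{-1}\|w-w_j\|_{L^\infty(B^+_{t_j})}+t_j^{-N/2}\|\nabla(w-w_j)\|_{L^2(B^+_{t_j})}\le C(\omega(t_j)+t_j^\gamma)\le C\omega(t_j).\tag{12}$$

The difference $w_j-w_{j-1}$ solves the homogeneous equation in $B_{t_j}^+$, vanishes on the flat part, and is bounded by $Ct_j\omega(t_j)$. Hence $|D^2(w_j-w_{j-1})|\le C\omega(t_j)/t_j$ in $B^+_{t_j/2}$. Likewise $|D^2w_0|\le C$ in $B^+_{t_0/2}$. Summing and using (4),

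$$|D^2w_j|\le C\omega(t_j)/t_j\quad\text{in }B^+_{t_j/2}.$$

Now $w_j(0)=0$ and $\nabla w_j(0)=m_je_N$ for some $m_j\in\mathbb R$. So (12) holds in $B^+_{t_j/2}$ with $m_jx_N$ in place of $w_j$. In particular $|m_j|\le C(G(2L_0t_j)+\omega(t_j))$. Hence $|m_j|\le C$ and, by Lemma 3, $|m_j|\theta(t_j)\le C\omega(t_j)$.

Choose $j$ with $t_j/4<2L_0r\le t_j/2$, and put $\ell=m_j(x_N-\xi_0\cdot x')$. In $\Omega\cap B_r$,

$$y-\ell=(w-m_jx_N)\circ\Phi^{-1}-m_j\big(\phi(x')-\xi_0\cdot x'\big).$$

Since $|\nabla\phi-\xi_0|\le\theta(t_j)$ in $B_r'$, this proves (10).

For (11), take $\ell$ from (10) with $z$ a nearest boundary point to $x$ and $r=2d(x)$. We have $\|A(y-\ell)\|_{L^p}\le C$. The scaled interior $W^{2,p}$ estimate bounds the left hand side of (11) by $C(d(x)^{-\gamma}\omega(d(x))+1)$, and the constant term is absorbed by (4). □

### 2.3. Estimates in the uniform norm

From now on we assume (T1) and (T3). We put $e=y-\Pi_hy$, so that $e=y$ in $S_h$.

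**Lemma 4.** *We have $\|e\|_{L^\infty(\Omega)}\le Ch\omega(h)$. For every ball $B=B_R(x_0)$ with $x_0\in\bar\Omega$ and $R\ge h$,*

$$\int_{\Omega_h\cap B}|\nabla e|^2\le Ch\,\omega(h)^2R^{N-1},\tag{13}$$

$$\int_{S_h\cap B}|\nabla y|\le Ch^2R^{N-2}\omega(R).\tag{14}$$

*Proof.* Call an element *outer* if it contains a point with $d\le4h$, and *inner* otherwise. On an outer element $T$, interpolation reproduces the function $\ell$ given by (10) with $r=6h$. Hence

$$\|e\|_{L^\infty(T)}\le Ch\omega(h),\qquad\|\nabla e\|^2_{L^2(T)}\le Ch^N\omega(h)^2 .$$

If $T$ is inner and $x\in T$, then (11) and (4) give

$$\|e\|_{L^\infty(T)}\le Ch^{1+\gamma}d(x)^{-\gamma}\omega(d(x))\le Ch\omega(h).$$

The skin is covered by balls $B_{2h}(z)$ with $z\in\Gamma$. In its intersection with such a ball, (5) and (9) give $|y|\le Ch\theta(4h)G(Ch)\le Ch\omega(h)$. This proves the first assertion.

For (13) we use the bound $|\Omega\cap B_R(x_0)\cap\{d<t\}|\le CtR^{N-1}$, valid for all $t,R>0$. It shows that at most $C(R/h)^{N-1}$ outer elements meet $B$, so their contribution has the required size. The inner elements contribute at most $Ch^2\int_U|D^2y|^2$, where $U=\Omega\cap B_{2R}(x_0)\cap\{d>4h\}$. There are two cases.

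If $d_0:=d(x_0)\ge4R$, then Hölder's inequality, (11) and (4) give

$$\int_U|D^2y|^2\le CR^{N-2+2\gamma}d_0^{-2\gamma}\omega(d_0)^2\le CR^{N-2}\omega(R)^2\le CR^{N-1}\frac{\omega(h)^2}{h}.$$

If $d_0<4R$, divide $U$ into the layers $\{t<d\le2t\}$ with $t=2^jh<6R$. Each layer is covered by $C(R/t)^{N-1}$ balls $B_{d(x)/2}(x)$ centered in it. By (11), the integral of $|D^2y|^2$ over each ball is at most $Ct^{N-2}\omega(t)^2$. Hence

$$\int_U|D^2y|^2\le CR^{N-1}\sum_t\frac{\omega(t)^2}{t}\le CR^{N-1}\frac{\omega(h)^2}{h}.$$

This proves (13).

If $B$ meets $S_h$, then $B\subset B_{3R}(z)$ for some $z\in\Gamma$. For small $R$, Lemma 1 bounds the integral in (14) by $Ch^2R^{N-2}\theta(5R)G(3R)$, and we apply (9). For the other values of $R$ we use $|S_h|\le Ch^2$ and $|\nabla y|\le C$. □

Next we estimate a regularized Green function with the classical method of weighted norms; see R. Rannacher and R. Scott [16]. Theorem 1 and (2) replace the regularity assumptions on the boundary. For $x_0\in\bar\Omega$ and $20\le\kappa\le1/h$, define

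$$\sigma(x)=\big(|x-x_0|^2+\kappa^2h^2\big)^{1/2},\qquad\|v\|_{(s)}^2=\int_\Omega\sigma^s|v|^2dx .$$

**Lemma 5.** *Let $s\in\mathbb R$, $0<\lambda<1$ and $\alpha=N-\lambda$. Every $v\in H^2(\Omega)\cap H^1_0(\Omega)$ satisfies*

$$h^{-1}\|v-\Pi_hv\|_{(s)}+\|\nabla(v-\Pi_hv)\|_{(s)}\le Ch\big(\|Av\|_{(s)}+\|\nabla v\|_{(s-2)}\big),\tag{15}$$

$$\|\nabla v\|_{(-\alpha)}\le C\|Av\|_{(2-\alpha)},\tag{16}$$

*with constants independent of $x_0$ and $\kappa$.*

*Proof.* Fix $x\in\Omega$ and put $r=\sigma(x)/20\ge h$. Let $\eta$ be a cutoff equal to one in $B_{2r}(x)$ and supported in $B_{3r}(x)$. If $B_{3r}(x)\subset\Omega$, let $\bar v$ be the mean of $v$ in this ball. Otherwise let $\bar v=0$. In both cases Poincaré's inequality gives

$$\|v-\bar v\|_{L^2(\Omega\cap B_{3r}(x))}\le Cr\|\nabla v\|_{L^2(\Omega\cap B_{9r}(x))}.$$

The functions $v$ and $\eta(v-\bar v)$ have the same interpolation error in $\Omega\cap B_r(x)$; in the first case this uses (3). Applying (7) to $\eta(v-\bar v)$ yields

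$$\int_{\Omega\cap B_r(x)}\big(h^{-2}|v-\Pi_hv|^2+|\nabla(v-\Pi_hv)|^2\big)\le Ch^2\int_{\Omega\cap B_{9r}(x)}\big(|Av|^2+r^{-2}|\nabla v|^2\big).$$

The weight $\sigma$ is 1-Lipschitz, so it is comparable to $\sigma(x)$ in $B_{9r}(x)$. Multiply by $\sigma(x)^{s-N}$, integrate over $x\in\Omega$ and use Fubini's theorem. This gives (15).

By (2), estimate (16) is a form of the Stein–Weiss inequality [21], and we include the short proof. For $1<t<N$ we have $I(\sigma^{-t})\le C\sigma^{1-t}$. Indeed, where $|x-\xi|<\sigma(x)/2$ the values $\sigma(\xi)$ and $\sigma(x)$ are comparable. Elsewhere $|x-\xi|\ge c(\sigma(x)+|\xi-x_0|)$, and we use $\sigma(\xi)\ge|\xi-x_0|$.

Take first $t=1+\lambda/2$. The Cauchy–Schwarz inequality gives

$$(I|Av|)^2\le C\sigma^{-\lambda/2}\,I\big(\sigma^{1+\lambda/2}|Av|^2\big).$$

Multiply by $\sigma^{-\alpha}$, integrate, and use the symmetry of $I$ and the case $t=N-\lambda/2$. The result is (16). □

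Let $x_0$ belong to an element $T_0$. There is a function $\chi$, affine in $T_0$ and zero elsewhere, such that $|\chi|\le Ch^{-N}$ and $\int\chi v_h=v_h(x_0)$ for all $v_h\in V_h$. Put

$$\psi=A^{-1}\chi,\qquad E=\psi-R_h\psi .$$

**Lemma 6.** *Let $0<\lambda<1$ and $\alpha=N-\lambda$. There is $\kappa$, independent of $h$ and $x_0$, such that*

$$|\nabla\psi|\le C\sigma^{1-N},\qquad\|\nabla E\|_{(\alpha)}\le Ch^{1-\lambda/2}.$$

*Proof.* Write $E=\eta+\zeta_h$, where $\eta=\psi-\Pi_h\psi$ and $\zeta_h\in V_h$. By ellipticity,

$$c\|\nabla E\|_{(\alpha)}^2\le a(E,\sigma^\alpha E)+C\|\nabla E\|_{(\alpha)}\|E\|_{(\alpha-2)},$$

and by Galerkin orthogonality,

$$a(E,\sigma^\alpha E)=a(E,\sigma^\alpha\eta)+a\big(E,\sigma^\alpha\zeta_h-\Pi_h(\sigma^\alpha\zeta_h)\big).$$

The function $\zeta_h$ is affine on each element and vanishes in $S_h$. The interpolation and inverse inequalities therefore give

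$$\big\|\nabla\big(\sigma^\alpha\zeta_h-\Pi_h(\sigma^\alpha\zeta_h)\big)\big\|_{(-\alpha)}\le Ch\big(\|\zeta_h\|_{(\alpha-4)}+\|\nabla\zeta_h\|_{(\alpha-2)}\big)\le C\|\zeta_h\|_{(\alpha-2)}.$$

Hence, with $C$ independent of $\kappa$,

$$\|\nabla E\|_{(\alpha)}\le C\big(\|\nabla\eta\|_{(\alpha)}+\|\eta\|_{(\alpha-2)}+\|E\|_{(\alpha-2)}\big).\tag{17}$$

Let $v=A^{-1}(\sigma^{\alpha-2}E)$, so that $\|Av\|_{(2-\alpha)}=\|E\|_{(\alpha-2)}$. Using (15), the bound $h\le\sigma/\kappa$ and (16), we obtain

$$\begin{aligned}\|E\|^2_{(\alpha-2)}=a(v-\Pi_hv,E)&\le Ch\big(\|Av\|_{(-\alpha)}+\|\nabla v\|_{(-\alpha-2)}\big)\|\nabla E\|_{(\alpha)}\\&\le C\kappa^{-1}\|E\|_{(\alpha-2)}\|\nabla E\|_{(\alpha)} .\end{aligned}$$

Fix $\kappa$ so large that the last term of (17) can be absorbed.

The bound $|\nabla\psi|\le C\sigma^{1-N}$ now follows from (2). Finally, (15) gives

$$\|\nabla\eta\|_{(\alpha)}+\|\eta\|_{(\alpha-2)}\le Ch\big(\|\chi\|_{(\alpha)}+\|\nabla\psi\|_{(\alpha-2)}\big)\le Ch^{1-\lambda/2},$$

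because $\int_\Omega\sigma^{-N-\lambda}\le Ch^{-\lambda}$. □

**Theorem 3.** *Assume (T1) and (T3). Let $N<p<\infty$, $F\in L^p(\Omega)$ and $y=A^{-1}F$. For small $h$,*

$$\|y-R_hy\|_{L^\infty(\Omega)}\le C\frac{h}{|\log h|}\|F\|_{L^p(\Omega)}.\tag{18}$$

*For every $\Omega'\Subset\Omega$, with $C$ and the bound on $h$ depending also on $\Omega'$,*

$$\|y-R_hy\|_{L^\infty(\Omega')}\le Ch^{2-N/p}\|F\|_{L^p(\Omega)}.\tag{19}$$

*Proof.* Normalize $\|F\|_{L^p}\le1$. By Lemma 4, to prove (18) it suffices to estimate $R_hy-\Pi_hy$ at a point $x_0\in\bar\Omega_h$. We have

$$(R_hy-\Pi_hy)(x_0)=a(R_hy-\Pi_hy,R_h\psi)=a(e,R_h\psi)=\int_\Omega\chi e-a(e,E).\tag{20}$$

In $S_h$ we have $e=y$ and $E=\psi$. Therefore

$$|(R_hy-\Pi_hy)(x_0)|\le C\|e\|_{L^\infty(\Omega)}+C\int_{S_h}|\nabla y||\nabla\psi|+C\int_{\Omega_h}|\nabla e||\nabla E|.$$

The first term is at most $Ch\omega(h)$. For the other two, take $\lambda=1/2$ and decompose $\Omega$ into the ball $B_h(x_0)$ and annuli about $x_0$ with outer radii $R=2^jh$. On each piece $\sigma\ge R/2$. By (14), Lemma 6 and (4),

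$$\int_{S_h}|\nabla y||\nabla\psi|\le C\sum_RR^{1-N}h^2R^{N-2}\omega(R)\le Ch\omega(h).$$

By (13),

$$\int_{\Omega_h}\sigma^{-\alpha}|\nabla e|^2\le Ch\omega(h)^2\sum_RR^{-1/2}\le Ch^{1/2}\omega(h)^2 .$$

Since $\|\nabla E\|_{(\alpha)}\le Ch^{3/4}$, the third term is also at most $Ch\omega(h)$. This proves (18).

For (19), let $d\ge d_0>0$ in $\Omega'$, let $x_0\in\Omega'$, and take $\lambda=N/p$. The function $y$ is bounded in $W^{2,p}(\Omega\cap\{d>d_0/4\})$, so $|e|\le Ch^{2-\lambda}$ on $T_0$. On the elements that meet $\{d>d_0/2\}$ we use the interpolation estimate in $W^{1,p}$ and Hölder's inequality. In the rest of $\Omega$ we have $\sigma\ge d_0/2$ and use (7). This gives

$$\|\nabla e\|^2_{(-\alpha)}\le Ch^2\|\sigma^{-\alpha}\|_{L^{p/(p-2)}(\Omega)}+Ch^2\le Ch^{2-\lambda}.$$

By Lemma 6, $|a(e,E)|\le Ch^{2-\lambda}$, and (19) follows from (20). □

### 2.4. Sharpness of the rate

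**Theorem 4.** *For $N=2$ and for $N=3$ there are a bounded convex domain $\Omega$ and a function $F\in L^\infty(\Omega)$ with the following property. Let $-\Delta y=F$, $y\in H^1_0(\Omega)$. For every $\tau_0>0$ there are $c,h_0>0$ such that*

$$\|y-v_h\|_{L^\infty(\Omega_h)}\ge c\,\frac{h}{|\log h|}$$

*for every triangulation satisfying (T1) and (T3) with $h\le h_0$, and every function $v_h$ that is affine on each element.*

*Proof.* Let $N=2$ and $z_k=(\cos2^{-k},\sin2^{-k})$ for $k\ge0$. Let $\Omega$ be the unit disc with the caps cut off by the chords $[z_{k+1},z_k]$ removed, and let $F=1$. For large $k$, the set $\Omega\cap B_{R_k}(z_k)$ with $R_k=2^{-k-2}$ is a sector of opening $\pi-\vartheta_k$, where $\vartheta_k=3\cdot2^{-k-2}$.

The domain contains the disc $\{|x|^2<x_1\}$. Indeed, the cap between the polar angles $t$ and $2t$ lies in $\{|x|\ge\cos(t/2)\}$, while the points of this disc with such angles satisfy $|x|<\cos t$. The maximum principle gives $y\ge0$ and

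$$\tfrac14(x_1-|x|^2)\le y\le\tfrac14(1-|x|^2).$$

Thus $y\le CR_k$ in the sector. For large $k$ we also have $y\ge cR_k$ at the points of its circular arc where $x-z_k$ makes an angle at most $\pi/3$ with $-z_k$.

Let $\mu=\pi/(\pi-\vartheta_k)$, and choose a complex coordinate $\zeta$ centered at $z_k$ in which the sector is given by $0<\arg\zeta<\pi/\mu$. Let $\ell_1,\ell_2$ be the distances to the lines containing its sides. The function $y+\ell_1\ell_2/(2\cos\vartheta_k)$ is harmonic and nonnegative in the sector, and vanishes on the sides. Hence it equals

$$\sum_{j\ge1}m_j\operatorname{Im}(\zeta/R_k)^{j\mu},\qquad|m_j|\le CR_k,\quad m_1\ge cR_k .$$

It follows that, uniformly in $k$,

$$y=b_k\operatorname{Im}\zeta^\mu+O(|\zeta|^2/R_k)\quad\text{for }|\zeta|\le R_k/2,\qquad b_k\ge c.\tag{21}$$

Given a small $h$, choose $k$ with $2^k\le|\log h|<2^{k+1}$. Then $\mu-1$ and $R_k$ are both comparable to $1/|\log h|$, and $h^\mu\ge ch$. By (3), the point of the bisector with $|\zeta|=3h$ belongs to an element $T$. On $T$ we have $2h\le|\zeta|\le4h$, and $T$ contains a disc with center $\zeta_0$ and radius $\tau_0h\le h/2$.

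Choose $\tau\in\mathbb C$ with $|\tau|=\tau_0h$ such that $\zeta_0^{\mu-2}\tau^2$ is a positive multiple of $i$. Since $|\tau/\zeta_0|\le1/4$ and $\big|\binom{\mu}{2j}\big|\le\binom\mu2$ for $1<\mu<2$, the binomial series gives

$$(\zeta_0+\tau)^\mu+(\zeta_0-\tau)^\mu-2\zeta_0^\mu=\mu(\mu-1)\zeta_0^{\mu-2}\tau^2(1+\epsilon),\qquad|\epsilon|\le1/15.$$

By (21),

$$y(\zeta_0+\tau)+y(\zeta_0-\tau)-2y(\zeta_0)\ge\frac{ch}{|\log h|}-Ch^2|\log h| .$$

The same second difference of $v_h$ is zero. So the left hand side is at most $4\|y-v_h\|_{L^\infty(T)}$, which proves the claim.

For $N=3$, take the domain $\Omega\times(-1,1)$ and the function $(1-x_3^2)\,y(x_1,x_2)$, whose Laplacian is bounded. Use an element that contains the same point of the bisector at height zero, and the horizontal disc through the center of its inscribed ball. □

### 2.5. Semilinear equations

Let $f:\Omega\times\mathbb R\to\mathbb R$ be a Carathéodory function, nonincreasing in the second variable, with $f(\cdot,0)\in L^\infty(\Omega)$. Assume that it is Lipschitz in the second variable on bounded intervals, uniformly in $x$. For $u\in L^\infty(\Omega)$, let $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $y_h(u)\in V_h$ be the unique solutions of

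$$Ay_u=f(\cdot,y_u)+u,\qquad a(y_h(u),v_h)=\int_\Omega\big(f(x,y_h(u))+u\big)v_h\,dx\quad\forall v_h\in V_h .$$

**Theorem 5.** *Assume (T1) and (T3), and let $\varepsilon>0$ and $\Omega'\Subset\Omega$. For small $h$, uniformly for $u$ in a bounded subset of $L^\infty(\Omega)$, the error $w=y_u-y_h(u)$ satisfies*

$$\|w\|_{L^2(\Omega)}+h\|w\|_{H^1(\Omega)}\le Ch^2,\qquad\|w\|_{L^\infty(\Omega)}\le\frac{Ch}{|\log h|},\qquad\|w\|_{L^\infty(\Omega')}\le Ch^{2-\varepsilon}.$$

*Proof.* The functions $y_u$ and $Ay_u$ are uniformly bounded. As in [3, Theorem 2], truncate $f$ at a level $M\ge\|y_u\|_{L^\infty}+1$, and let $y_h$ be the discrete solution for the truncated function, still denoted by $f$. Then

$$w_h:=y_h-R_hy_u=R_hA^{-1}\big(f(\cdot,y_h)-f(\cdot,y_u)\big).$$

Testing with $w_h$ and using monotonicity, we get $\|w_h\|_{H^1}\le C\|y_u-R_hy_u\|_{L^2}\le Ch^2$. Thus $\|f(\cdot,y_h)-f(\cdot,y_u)\|_{L^2}\le Ch^2$, and Corollary 1 gives $\|w_h\|_{L^\infty}\le Ch^2$.

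The three estimates for $y_u-y_h$ now follow from Corollary 1 and Theorem 3 with $p$ large. For small $h$ they imply $|y_h|\le M$, so $y_h=y_h(u)$. □

## 3. Approximation of a state constrained control problem

Let $f$ be as in Section 2.5, let $K\subset L^\infty(\Omega)$ be nonempty and bounded, and let $g\in C^2(\bar\Omega\times\mathbb R)$. Let $L(x,y,u)$ be a Carathéodory function that is bounded, and Lipschitz in $y$, uniformly for $x\in\Omega$ and $(y,u)$ in bounded sets. We consider the distributed problem of [3],

$$(\mathrm P_\delta)\qquad\inf\Big\{J(u)=\int_\Omega L(x,y_u,u)\,dx:\ u\in K,\ \ g(x,y_u(x))\le\delta\ \ \forall x\in\bar\Omega\Big\}.$$

Following M. Hinze [12], we discretize only the state:

$$(\mathrm P_{\delta h})\qquad\inf\Big\{J_h(u)=\int_{\Omega_h}L(x,y_h(u),u)\,dx:\ u\in K,\ \ g(x_j,y_h(u)(x_j))\le\delta\ \ \forall j\Big\},$$

where $x_j$ runs over the interior vertices. Denote the two infima by $m(\delta)$ and $m_h(\delta)$. Let $\delta_0$ be the infimum of the levels at which $(\mathrm P_\delta)$ is feasible.

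In [3], with piecewise constant controls, convergence of the optimal values is proved without a rate at the levels where $m$ is continuous. We obtain a rate at the levels where $m$ is differentiable. The use of monotonicity to get such stability at almost every level goes back to F.H. Clarke [5].

**Theorem 6.** *Assume (T1) and (T3), and let $\delta>\delta_0$ and $0<\varepsilon<1$. There is $C>0$ such that, for small $h$,*

$$m(\delta+Ch^{2-\varepsilon})-Ch^2\le m_h(\delta)\le m(\delta-Ch^{2-\varepsilon})+Ch^2 .\tag{22}$$

*Consequently, for almost every $\delta>\delta_0$ we have $|m_h(\delta)-m(\delta)|=O(h^{2-\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* By Theorem 5 and the bound $|S_h|\le Ch^2$, we have $|J_h(u)-J(u)|\le Ch^2$ uniformly in $K$.

The states vanish on $\Gamma$, so $g(x,0)\le\delta_0<\delta$ there. They are uniformly Lipschitz by (2), and $y_h(u)-y_u\to0$ uniformly in $x$ and $u$. Hence there is $d_0>0$ such that, for small $h$ and all $u\in K$,

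$$g(x,y_u(x))<\delta\quad\text{and}\quad g(x,y_h(u)(x))<\delta\qquad\text{whenever }d(x)\le2d_0 .$$

Where $d\ge d_0$, Theorem 5 shows that these two functions differ by at most $Ch^{2-\varepsilon}$. Therefore every control feasible for the continuous problem at the level $\delta-Ch^{2-\varepsilon}$ is feasible for $(\mathrm P_{\delta h})$. This gives the upper bound in (22).

Conversely, let $u$ be feasible for $(\mathrm P_{\delta h})$, and let $d(x)>2d_0$. Then $x$ lies in an element contained in $\{d>d_0\}$, and $g(\cdot,y_u)\le\delta+Ch^{2-\varepsilon}$ at its vertices. For every finite $p$, the functions $g(\cdot,y_u)$ are uniformly bounded in $W^{2,p}(\Omega\cap\{d>d_0\})$. Taking $N/p\le\varepsilon$, the interpolation estimate gives $g(x,y_u(x))\le\delta+Ch^{2-\varepsilon}$. This proves the lower bound.

Finally, $m$ is finite and nonincreasing in $(\delta_0,\infty)$, so it is differentiable almost everywhere. At each point of differentiability, (22) gives the stated rate. □
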